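\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\lambdamax}{\lambda_{\rm max}}
\newcommand{\diag}{\mathop{\bf diag}}
\newcommand{\X}{\mathcal X}

\begin{document}

\title{Error Floors of the Polyak Minorant Method\\
with an Underestimated Optimal Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyak showed in 1969 that his subgradient method tolerates a wrong
optimal value: if the value supplied is too low by $\delta$, the
limiting error of the best iterate is at most $\delta$.
The Polyak minorant method (PMM) of Devanathan and Boyd adds memory,
constraints, and richer minorants, and we determine how much of this
tolerance survives.
For unconstrained Lipschitz convex problems, bounded initial distance
to a solution, and small $\delta$, the worst-case error of the best
iterate has order $\delta$, $\delta^{1/2}$, and $1$ when PMM stores
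zero, one, and at least two earlier cutting planes.
For functions with Lipschitz gradient the orders are $\delta$,
$\delta^{2/3}$, and $\delta^{1/2}$.
With at least two stored planes, the objective values can tend to
infinity while every subproblem remains feasible.
We also give sharp problems in two variables on which PMM cycles, with
an error that does not vanish with $\delta$. For this it suffices to use
any finite memory of at least two, or one linear inequality constraint,
or an eigenvalue minorant of rank at least two.
Our examples depend on $\delta$.
\end{abstract}

\section{Introduction}

\subsection{The problem}
We wish to minimize a convex function $f:\reals^n\to\reals$, which
attains its optimal value $f^\star$ at a point $x^\star$.
The Polyak minorant method (PMM) \cite{DB} is given a number $\tilde f$,
which is supposed to equal $f^\star$.
In iteration $k$ it forms a minorant $\hat f^k$, meaning a convex lower
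bound on $f$ that is exact at $x^k$, and takes the Euclidean projection
\[
x^{k+1}=\Pi_{\X^k}(x^k),\qquad \X^k=\{x\mid \hat f^k(x)\le\tilde f\}.
\]
If the problem has constraints $f_i(x)\le0$, the inequalities
$\hat f_i^k(x)\le0$ for their minorants are added to $\X^k$.

Our main concern is the minorant with memory $M\in\{0,1,\ldots,\infty\}$.
The \emph{cut} at $x^k$ is the affine function
\[
\ell_k(x)=f(x^k)+g_k^T(x-x^k)-\tilde f,\qquad g_k\in\partial f(x^k),
\]
and PMM with memory $M$ uses
\[
\X^k=\{x\mid \ell_j(x)\le0,~\max\{1,k-M\}\le j\le k\}.
\]
The case $M=0$ is the subgradient method with Polyak's step size.

When $\tilde f=f^\star$, PMM converges for every $M$ \cite{DB}.
It converges linearly if $f$ is Lipschitz and \emph{$\mu$-sharp}, which
means that $f(x)-f^\star$ is at least $\mu>0$ times the distance from
$x$ to the optimal set.

\subsection{Underestimated optimal value}
Often only a lower bound on $f^\star$ is available, such as a dual bound,
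or zero for a loss that can be fitted almost exactly. We therefore take
\[
\tilde f=f^\star-\delta,\qquad \delta>0,
\]
and write $\Delta_k=f(x^k)-f^\star$ for the error.
The set $\X^k$ can now be empty. This ends the run, and tells the user
that $\tilde f$ is too low.

We consider instances in any dimension for which $f$ has Lipschitz
constant $G$, $\nabla f$ has Lipschitz constant $L$, and
$\|x^1-x^\star\|\le R$. (Unmarked norms are Euclidean.)
One of $G$ and $L$ may be $\infty$, which removes that assumption.
The \emph{error floor} is
\[
E_M(\delta)=\sup\ \inf_k\Delta_k,
\]
where the supremum is over these instances and all runs of PMM with
memory $M$. It is the best accuracy that can be guaranteed with an
unlimited number of iterations, in exact arithmetic.

\subsection{This paper}
We find the floor for every memory, up to absolute constants.

\paragraph{Theorem 1.}
{\it Suppose $0<\delta\le10^{-6}\min\{GR,LR^2\}$. Then
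$\phi_M/20\le E_M(\delta)\le6\phi_M$, where
\[
\phi_M=\left\{\begin{array}{ll}
\delta, & M=0,\\[2pt]
\min\{(\delta GR)^{1/2},\ (\delta^2LR^2)^{1/3}\}, & M=1,\\[2pt]
\min\{GR,\ (\delta LR^2)^{1/2}\}, & 2\le M\le\infty.
\end{array}\right.
\]
The lower bounds hold in dimensions one, two, and three, respectively,
for runs in which $\X^k$ is never empty.
One instance serves for all $M\ge2$, and on it $f(x^k)\to\infty$.}

\medskip
The case $M=0$ is classical, and is included for comparison.
To see the effect of memory, take $G=R=1$, $L=\infty$, and
$\delta=10^{-16}$. The floor is at most $10^{-16}$ without memory, about
$10^{-8}$ with memory one, and at least $1/20$ with any larger memory.

The divergent instance is not sharp. Our second result shows that
sharpness does not prevent failure when the memory is finite.
It also shows that two other features of PMM can each cause failure
without any memory.

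\paragraph{Theorem 2.}
{\it In each of the following cases there is a piecewise affine convex
problem in two variables, depending on $\delta$, and a starting point
within distance $20$ of its solution, from which PMM cycles forever.
\begin{enumerate}
\item[(a)] The memory $M\ge2$ is finite, there are no constraints, and
$0<\delta\le\gamma$, where $\gamma>0$ depends only on $M$.
The objective is $1$-Lipschitz and $(\gamma/40)$-sharp, and
$\Delta_k\ge\gamma$ for all $k$.
\item[(b)] There is no memory, there is one linear inequality
constraint, and $0<\delta<1$.
\item[(c)] There is no memory, there are no constraints, and
$0<\delta<1$. The objective is the maximum eigenvalue of a matrix that
is linear in $x$, and the minorant is either of the eigenvalue minorants
of \cite{DB}, with any given rank $r\ge2$.
\end{enumerate}
In (b) and (c) the objective is $\sqrt2$-Lipschitz and
$(1/\sqrt5)$-sharp, and $\Delta_k\ge1$ for all $k$.}

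\medskip
So the assumption $\tilde f=f^\star$ in \cite{DB} cannot in general be
weakened to a small error of either sign.
The main cause is easy to describe. Two nearly opposite cuts bound a
thin wedge, and lowering the level by $\delta$ moves the edge of the
wedge by about $\delta$ divided by its angle. The projection can then
carry the iterate far past the solution.

\subsection{Prior work}
\paragraph{Subgradient methods.}
The bound $E_0(\delta)\le\delta$ is due to Polyak \cite{Pol69}, and was
generalized in \cite{AHKS}. Hazan and Kakade \cite{HK} use the same
tolerance to build a method that needs only a lower bound on $f^\star$.
Orabona and D'Orazio \cite{OD} show that an underestimate can make the
minimizer unstable and can produce cycles. Lee \cite{Lee} shows that a
separate projection after each step can improve on Polyak's bound.
These works use one cut per step, so Polyak's bound limits the damage.

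\paragraph{Level methods.}
It is well known that a level below $f^\star$ can exclude every solution
from $\X^k$. Level methods \cite{LNN,Kiw} guard against this by adjusting
the level, for example when a subproblem is infeasible or the iterates
have traveled too far. We know of no earlier bounds on the error floor
for $M\ge1$ when the level is held fixed, as it is in PMM.

\paragraph{Polyak minorant method.}
Deng, Lan, and Lin \cite{DLL} accelerate PMM when $f^\star$ is known, and
turn to root finding when it is not. Wang \cite{Wang} shows that with
exact $f^\star$, Polyak's step is minimax optimal among subgradient-span
methods for Lipschitz functions with an error bound.
The experiments in \cite{DB} favor memory $M=20$, and one of them uses
eigenvalue minorants of rank two. Our results describe a worst-case
cost of these choices.

\section{Upper bounds}\label{s-upper}
We fix $\epsilon>0$ and suppose that every iterate has
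$\Delta_k\ge\epsilon$. For suitable $\epsilon$ we show that $\X^k$ is
never empty and that $r_k^2=\|x^k-x^\star\|^2$ falls by a fixed amount in
each step. This is impossible, so $E_M(\delta)\le\epsilon$.

We use the standard inequalities \cite[Thm.~2.1.5]{Nes}
\begin{equation}\label{e-basic}
\ell_k(x^\star)\le\delta-\frac{\|g_k\|^2}{2L},\qquad
\frac{\Delta_k}{r_k}\le\|g_k\|\le\min\{G,\sqrt{2L\Delta_k}\}.
\end{equation}
Thus $\Delta_k^2/\|g_k\|^2\ge\kappa$, where
$\kappa=\max\{\epsilon^2/G^2,\epsilon/(2L)\}>0$.
Let $d_k=x^k-x^{k+1}$. Since $\ell_k(x^k)=\Delta_k+\delta$ and
$\ell_k(x^{k+1})\le0$, we have $\|d_k\|\ge(\Delta_k+\delta)/\|g_k\|$.

The optimality conditions for the projection say that
$d_k=\sum_j\lambda_jg_j$, summed over the stored cuts, with
$\lambda_j\ge0$ and $\lambda_j\ell_j(x^{k+1})=0$. Therefore
\begin{equation}\label{e-step}
\|d_k\|^2=\sum_j\lambda_j\ell_j(x^k),\qquad
r_{k+1}^2=r_k^2-\|d_k\|^2+2\sum_j\lambda_j\ell_j(x^\star).
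\end{equation}

\paragraph{Memory zero.}
Here $\lambda_k=(\Delta_k+\delta)/\|g_k\|^2$, so
$r_{k+1}^2\le r_k^2-(\Delta_k^2-\delta^2)/\|g_k\|^2$.
For any $\epsilon>\delta$ the decrease is at least
$(1-\delta^2/\epsilon^2)\kappa$. This is Polyak's argument.

\paragraph{Memory one.}
Take $\epsilon=6\phi_1$, which is at least $6\delta$.
Assume inductively that $r_j\le R$ for $j\le k$, and that
$\ell_{k-1}(x^k)=0$. Put $\omega=\|g_k\|/\|g_{k-1}\|$.
(For $k=1$ we omit the older cut and put $\omega=0$.)
By \eqref{e-basic}, $\|g_{k-1}\|\ge\epsilon/R$, and so
\begin{equation}\label{e-ratio}
\frac{2\delta\omega}{\Delta_k}\le\frac{2\delta R}{\epsilon}
\min\left\{\frac G\epsilon,\sqrt{\frac{2L}\epsilon}\right\}\le\frac14 .
\end{equation}

If $\X^k$ were empty we would have $g_k=-\omega g_{k-1}$, and
$\ell_k+\omega\ell_{k-1}$ would be constant. It equals $\Delta_k+\delta$
at $x^k$ and is at most $\delta+\delta\omega$ at $x^\star$, which
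contradicts \eqref{e-ratio}. So $x^{k+1}$ exists.

By \eqref{e-step}, $\|d_k\|^2=\lambda_k(\Delta_k+\delta)$. Hence
$\lambda_k\ge\Delta_k/\|g_k\|^2>0$ and $\ell_k(x^{k+1})=0$.
If $\lambda_{k-1}>0$, then $\ell_{k-1}$ vanishes at both $x^k$ and
$x^{k+1}$, so $g_{k-1}^Td_k=0$. This gives
$\lambda_{k-1}\|g_{k-1}\|^2=-\lambda_kg_k^Tg_{k-1}$.
In either case $\lambda_{k-1}\le\omega\lambda_k$, and \eqref{e-step} yields
\[
r_{k+1}^2\le r_k^2-\lambda_k(\Delta_k-\delta-2\delta\omega)
\le r_k^2-\lambda_k\Delta_k/2\le r_k^2-\kappa/2 .
\]
This completes the induction.

\paragraph{Memory two or more.}
We always have $E_M(\delta)\le GR$, since $\Delta_1\le GR$.
If $L<\infty$, take $\epsilon=R\sqrt{2L\delta}$.
As long as $r_j\le R$, \eqref{e-basic} gives
$\|g_j\|\ge\sqrt{2L\delta}$, and therefore $\ell_j(x^\star)\le0$.
By induction $x^\star\in\X^k$ and
$r_{k+1}^2\le r_k^2-\|d_k\|^2\le r_k^2-\kappa$.
The upper bounds in Theorem~1 follow.

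\paragraph{Comments.}
If $f$ is $\mu$-sharp and $G<\infty$, then $\omega\le G/\mu$, and the
argument for memory one works with $\epsilon=8\delta G/\mu$.

\section{Lower bounds}\label{s-lower}

\subsection{Constructing a function from its cuts}\label{s-interp}
In this section $\tilde f=0$, so a cut is simply a tangent plane of $f$.
We specify these planes first, and obtain $f$ from them.

Consider a family of affine functions $\psi_j$, with values $\psi_j(0)$
bounded above and with gradients of norm at most $G$, and let $\tau>0$.
We say that $\psi_j$ \emph{leads} at $x$ if
\[
\psi_j(x)-\psi_i(x)\ge(\tau/2)\|\nabla\psi_j-\nabla\psi_i\|^2
\quad\mbox{for all }i.
\]
(This is the interpolation condition of Taylor, Hendrickx, and Glineur
\cite{THG}.) Define
\[
F=\sup_i\left(\psi_i+\frac\tau2\|\nabla\psi_i\|^2\right),\qquad
f(x)=\min_y\left(F(y)+\frac1{2\tau}\|x-y\|^2\right).
\]
Since $f$ is the Moreau envelope of $F$, it is convex and $G$-Lipschitz,
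and its gradient is $(1/\tau)$-Lipschitz.

If $\psi_j$ leads at $x$, then $\psi_j$ is the tangent plane of $f$
at $x$. To see this, note that replacing $F$ by its $j$th term shows
$f\ge\psi_j$ everywhere. Leading says exactly that the $j$th term attains
the supremum at $y=x-\tau\nabla\psi_j$, and this $y$ gives
$f(x)\le\psi_j(x)$.

Each of our families includes a constant $\delta_0>0$ that leads at the
origin. Then $x^\star=0$ is optimal, and $\tilde f$ is too low by $\delta_0$.

\paragraph{Scaling.}
Replacing $f$ by $\alpha f(\cdot/\rho)$ and $x^1$ by $\rho x^1$
multiplies the iterates by $\rho$. It multiplies $\delta_0$ and the
errors by $\alpha$, and the Lipschitz constants of $f$ and $\nabla f$ by
$\alpha/\rho$ and $\alpha/\rho^2$. We always take $\alpha=\delta/\delta_0$.

\subsection{Memory zero and one}
\paragraph{Memory zero.}
On $\reals$, take $1+x$, $1-x$, and $\delta_0=3/2$, with $\tau=1$.
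These lead at $1$, $-1$, and $0$, respectively. From $x^1=1$ the iterates
alternate between $\pm1$, with error $1/2$.
Scaling with $\rho=R$ gives $E_0(\delta)\ge\delta/3$.

\paragraph{Memory one.}
Let $0<s\le1/20$, $\delta_0=3s^2$, and $\tau=s/3$.
On $\reals^2$ we take $\delta_0$ and
\[
\begin{array}{ll}
A_1=s(2s-x_1), \qquad & B_1=x_1+sx_2-s,\\
A_2=s(2s-x_2), & B_2=x_2+sx_1-s.
\end{array}
\]
All gradients have squared norm at most $1+s^2$.
The constant leads at the origin, where $A_i=2s^2$ and $B_i=-s$.
With $b=s-2s^2$, define
\[
x^1=(-1,b),\quad q_1=(2s,b),\quad p_2=(2s,-1),\quad
q_2=(b,2s),\quad p_1=(-1,2s).
\]
At these five points the functions $A_1,B_1,A_2,B_2,A_1$, respectively,
are at least $s$, and all the others are at most $3s^2$.
Since $s-3s^2\ge2\tau(1+s^2)$, the listed functions lead.

The first step goes from $x^1$ to $q_1$.
The next two stored pairs are $(A_1,B_1)$, which vanish at $p_2$, and
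$(B_1,A_2)$, which vanish at $q_2$. We have
\begin{align*}
q_1-p_2&=\frac{1+b}{s}\nabla B_1+\frac{1+b}{s^2}\nabla A_1,\\
p_2-q_2&=(s+2s^2)\nabla B_1+\frac{(1+2s)(1+s^2)}{s}\nabla A_2 .
\end{align*}
The coefficients are positive, so $x^3=p_2$ and $x^4=q_2$.
By symmetry in the two coordinates, the run repeats $q_1,p_2,q_2,p_1$
forever, with errors at least $s/2$.

This instance has initial distance at most $2$ and Lipschitz constants
$2$ and $3/s$. Scaling with $\rho=R/2$ puts it in our class if we choose
\[
s=\max\left\{\left(\frac{4\delta}{GR}\right)^{1/2},
\left(\frac{4\delta}{LR^2}\right)^{1/3}\right\},
\]
which is at most $1/20$. Hence $E_1(\delta)\ge\delta/(6s)\ge\phi_1/12$.

\paragraph{Comments.}
The same run occurs on the $2$-Lipschitz, $(s/4)$-sharp function
$\max\{A_1,A_2,B_1,B_2,\delta_0+(s/4)\|x\|\}$. Its errors are at least
$\delta_0/(6s)$, so the factor $G/\mu$ at the end of \S\ref{s-upper} has
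the right order.

\subsection{Memory two or more}\label{s-diverge}
We use only the following property of the method:
$\X^k$ is closed and convex, and
\begin{equation}\label{e-rule}
\{x\mid\ell_j(x)\le0,~j\le k\}\subseteq\X^k\subseteq
\{x\mid\ell_j(x)\le0,~k-2\le j\le k\},
\end{equation}
where only indices $j\ge1$ are counted. So the example applies to every
$M\ge2$, and also to any rule for discarding or averaging older cuts that
keeps the last three.

\paragraph{The functions.}
Fix $0<\delta_0\le1/100$ and $\tau=\delta_0/4$.
Let $t_0=K/\delta_0$ and $t_{i+1}=t_i^5$, where $K$ is a sufficiently
large absolute constant. The constants in $O(\cdot)$ below are absolute,
and do not depend on $K$.
Let $e_1,e_2,e_3$ be the unit vectors in $\reals^3$, and let $n_i=e_1$ for
even $i$ and $n_i=e_2$ for odd $i$. For $i\ge0$, put
\[
h_i=e_3+t_i^{-2}n_{i+1},\qquad
\sigma_0=\delta_0/6,\qquad \sigma_{i+1}=t_i^2,\qquad
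\theta_i=\sigma_i/t_{i+1},
\]
so that $\theta_{i+1}=t_i^{-23}$. Define
\[
a_i(x)=n_i^Tx+3\sigma_i-\theta_ih_i^Tx,\qquad
b_i(x)=-n_i^Tx-\sigma_i-\theta_ih_i^Tx .
\]
The inequalities $a_i\le0$ and $b_i\le0$ describe the wedge
\[
W_i=\{x\mid |n_i^Tx+2\sigma_i|\le\theta_i(h_i^Tx-t_{i+1})\}.
\]
Its edge is the line on which $n_i^Tx=-2\sigma_i$ and $h_i^Tx=t_{i+1}$.
The edge has direction $v_i=n_{i+1}-t_i^{-2}e_3$, and $n_i$, $h_i$, $v_i$
are mutually orthogonal.

Our family consists of the constant $\delta_0$ and
\[
Q(x)=\frac{x_1-x_3}4,\qquad A_i=\frac{\delta_0}{6\sigma_i}a_i,\qquad
B_i=b_i,\qquad i\ge0 .
\]
All gradients have norm at most $2$, so a function leads wherever it
exceeds all the others by $2\delta_0$.
The constant leads at the origin, where the other functions are at most
$\delta_0/2=2\tau$.

We will show that the run from $x^1=(1,0,-1)$ produces the cuts
\[
A_0,\ Q,\ B_0,\ A_1,\ B_1,\ A_2,\ B_2,\ \ldots
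\]
in this order, and that the point $q_i$ that produces $B_i$ satisfies
$\|q_i\|\le2t_i$.

\paragraph{Two estimates.}
Write $t=t_i$. The first estimate controls later cuts:
\begin{equation}\label{e-later}
\|x\|\le2t,\ j>i\quad\Longrightarrow\quad
A_j(x)\le\delta_0,\ B_j(x)\le0 .
\end{equation}
It holds because $|n_j^Tx|+\theta_j|h_j^Tx|\le4t\le\sigma_j$.
The second controls earlier cuts:
\begin{equation}\label{e-earlier}
x=t^5e_3+O(t^3)\quad\Longrightarrow\quad
Q(x)\le0,\ \ x\in W_j\mbox{ for }j<i .
\end{equation}
Here $|n_j^Tx+2\sigma_j|=O(t^3)$. On the other hand
$\theta_j\ge\delta_0/(6t)$, so
$\theta_j(h_j^Tx-t_{j+1})\ge\delta_0t^4/12\ge Kt^3/12$.

\paragraph{The first two steps.}
On the ball of radius $2$ we have $A_0=x_1+\delta_0/2$ and
$B_0=-x_1-\delta_0/6$, up to $O(t_0^{-5})$. By \eqref{e-later}, the
functions with index $j\ge1$ are at most $\delta_0$ there.
The following values hold up to $O(t_0^{-5})$.
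\begin{itemize}
\item At $x^1$ we have $A_0\ge1$, $Q=1/2$, and $B_0<0$. So $A_0$ leads,
and $x^2=(-\delta_0/2,0,-1)$.
\item At $x^2$ we have $Q\ge0.24$, $A_0=0$, and $B_0=\delta_0/3$.
So $Q$ leads. The projection onto $\{Q\le0\}$ is
$-(1/2+\delta_0/4)(1,0,1)$. It satisfies $A_0<0$, and is therefore $x^3$.
\item At $q_0=x^3$ we have $B_0\ge1/2$, $A_0<0$, and $Q=0$. So $B_0$ leads.
\end{itemize}

\paragraph{The step from $q_i$.}
Suppose the run has reached $q_i$, with $\|q_i\|\le2t$ and $t=t_i$.
The cuts $A_i$ and $B_i$ are among the last three, so $\X^k\subseteq W_i$.
Let $p$ be the projection of $q_i$ onto the edge of $W_i$. Then
$q_i-p=\xi n_i-\zeta h_i$, where
\[
\xi=n_i^Tq_i+2\sigma_i=O(t),\qquad
\zeta=\frac{t^5-h_i^Tq_i}{1+t^{-4}}=t^5+O(t).
\]
This vector is the combination of $\nabla a_i$ and $\nabla b_i$ with the
positive coefficients $(\zeta/\theta_i\pm\xi)/2$, so $p=\Pi_{W_i}(q_i)$.
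Moreover,
\[
p=t^5e_3+t^3n_{i+1}+O(t).
\]
By \eqref{e-earlier}, $p$ satisfies all the cuts produced so far.
Thus $p\in\X^k$, and $p$ is the next iterate.

At $p$ we have $a_{i+1}(p)=t^3+O(t^2)$, so
$A_{i+1}(p)\ge\delta_0t/7\ge1$, while $B_{i+1}(p)<0$.
Earlier cuts are nonpositive. Since $\|p\|\le2t_{i+1}$, later ones are at
most $\delta_0$ by \eqref{e-later}. So $A_{i+1}$ leads at $p$.

\paragraph{The step from $p$.}
Let $H=\{x\mid a_{i+1}(x)\le0\}$ and $u=\Pi_H(p)$.
Let $w$ be the point of the line $p+\reals v_i$ at which $a_{i+1}$ vanishes.
Since $\nabla a_{i+1}=n_{i+1}+O(t^{-23})$ and $v_i=n_{i+1}+O(t^{-2})$,
both $u$ and $w$ equal $p-a_{i+1}(p)n_{i+1}+O(t)$. Hence
\[
\|w-u\|=O(t),\qquad w=t^5e_3+O(t^2).
\]
The point $w$ lies on the edge of $W_i$. By \eqref{e-earlier} it
satisfies all the cuts produced so far, so the current set $\X^k$
satisfies $w\in\X^k\subseteq H$. For the next iterate $q$ this gives
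\[
\|q-u\|^2+\|u-p\|^2\le\|q-p\|^2\le\|w-p\|^2=\|w-u\|^2+\|u-p\|^2 .
\]
Therefore $q=w+O(t)$, and in particular $\|q\|\le2t_{i+1}$.

The cuts produced so far are $2$-Lipschitz and nonpositive at $w$, so
they are at most $O(t)$ at $q$. Those with index above $i+1$ are at most
$\delta_0$ by \eqref{e-later}. Finally, $a_{i+1}(q)\le0$ gives
\[
B_{i+1}(q)=2\sigma_{i+1}-2\theta_{i+1}h_{i+1}^Tq-a_{i+1}(q)\ge t^2 .
\]
So $B_{i+1}$ leads at $q$. Setting $q_{i+1}=q$ completes the induction.

\paragraph{The resulting bound.}
No set $\X^k$ is empty, all errors are at least $1/5$, and the errors
tend to infinity. The initial distance is at most $2$, and the Lipschitz
constants are $2$ and $4/\delta_0$.
Scaling with $\rho=R/2$ puts the instance in our class if we choose
\[
\delta_0=\max\left\{\frac{4\delta}{GR},\
4\left(\frac{\delta}{LR^2}\right)^{1/2}\right\},
\]
which is at most $1/100$. Hence
$E_M(\delta)\ge\delta/(5\delta_0)=\phi_M/20$, and Theorem~1 is proved.

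\section{Cycles on sharp problems}
In this section we prove Theorem~2. In all three examples the objective
is differentiable at every iterate, so the runs do not depend on a choice
of subgradient.

\subsection{Finite memory}
Fix a finite $M\ge2$, and put
\[
N=2M+2,\qquad \eta=\frac1{40M},\qquad \gamma=\frac{\eta^N}M .
\]
Let $0<\delta\le\gamma$, $\theta=\delta/420$, and $\tilde f=0$.

\paragraph{The cycle.}
Let $y_1,\ldots,y_{M+1}$ be equally spaced from $(0,20)$ to $(10,10)$,
let $y_{M+2}=(4,-2)$, and let $y_{M+3},\ldots,y_N$ be equally spaced from
$(0,-2)$ to $(-1,-1)$. Define
\[
c_j(x)=\left\{\begin{array}{ll}
x_2-x_1-20(M-j)/M, & 1\le j\le M,\\
x_1+2x_2, & j=M+1,\\
x_1, & j=M+2,\\
x_1-x_2-2(N-1-j)/(M-1), & M+3\le j<N,\\
-x_1+\theta(y_1-y_N)^T(y_1-x), & j=N.
\end{array}\right.
\]
For $j<N$, the projection of $y_j$ onto $\{c_j\le0\}$ is $y_{j+1}$, and
$c_j(0)\le0$. We also have $c_N(0)=420\theta=\delta$.
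Substitution shows that
\begin{equation}\label{e-order}
c_j(y_j)\ge2/M,\qquad c_i(y_j)\le0\ \ (i<j),\qquad
c_i(y_j)\le40\ \ (i>j).
\end{equation}

\paragraph{The objective.}
We take
\[
f(x)=\max\left\{\eta c_1(x),\ \eta^2c_2(x),\ \ldots,\ \eta^Nc_N(x),\
\delta+(\gamma/40)\|x\|_1\right\}.
\]
This function is $1$-Lipschitz and $(\gamma/40)$-sharp, with $x^\star=0$
and $f^\star=\delta$.
At $y_j$ the $j$th term is at least $2\eta^j/M\ge2\gamma$.
By \eqref{e-order} the other affine terms are at most $\eta^j/M$, and the
last term is at most $3\gamma/2$ since $\|y_j\|_1\le20$.
So the cut at $y_j$ is $\eta^jc_j$, and the error there is at least $\gamma$.

\paragraph{The run.}
We start at $y_1$. To show that $y_j$ is followed by $y_{j+1}$ for $j<N$,
it suffices to check that $y_{j+1}$ satisfies the other stored cuts.
Those from the current lap hold by \eqref{e-order}.
Cuts from the previous lap are stored only when $j\le M$, and they have
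index at least $M+3$. In that case $y_{j+1}$ has coordinates
$0<x_1\le x_2=20-x_1$. So $c_i\le0$ there for $M+3\le i<N$, and
$c_N=(20\theta-1)x_1<0$.

At $y_N$ the stored cuts are those with indices $M+2,\ldots,N$.
All of them hold at $y_1$, the first and last with equality, and
\[
y_N-y_1=(\nabla c_{M+2}+\nabla c_N)/\theta .
\]
So $y_N$ is followed by $y_1$, which proves part (a).

\subsection{One linear inequality}
For $0<\delta<1$, consider the problem
\[
\begin{array}{ll}
\mbox{minimize} & \max\{x_1,\ x_2-x_1,\ -x_2\}\\
\mbox{subject to} & -x_1-(\delta/2)x_2\le0 .
\end{array}
\]
The objective is positively homogeneous, and its unit sublevel set is the
triangle with vertices $(1,2)$, $(1,-1)$, and $(-2,-1)$. It is therefore
at least $\|x\|/\sqrt5$, and $x^\star=0$, $f^\star=0$, $\tilde f=-\delta$.
We use affine minorants, so the constraint is its own minorant.

Let $p=(1,1-\delta)$ and $q=(-\delta,2)$. Both are feasible, and their
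objective values are $1$ and $2+\delta$.
At $p$ the objective contributes the inequality $x_1\le-\delta$.
This inequality and the constraint are both tight at $q$, and
\[
p-q=(1+\delta+\lambda)(1,0)+\lambda(-1,-\delta/2),\qquad
\lambda=2(1+\delta)/\delta .
\]
So $p$ is followed by $q$.
At $q$ the objective contributes $x_2-x_1\le-\delta$.
The projection of $q$ onto this halfspace is the feasible point $p$, so
$q$ is followed by $p$. This proves part (b).

\paragraph{Comments.}
Both multipliers above are positive, so every point near $p$ is sent
exactly to $q$. The cycle thus captures an open set of starting points.
If the constraint is instead enforced by a separate projection after each
Polyak step, then the argument for memory zero in \S\ref{s-upper} applies,
and the floor is at most $\delta$.

\subsection{Maximum eigenvalue}
Suppose $f(x)=\lambdamax(Z(x))$, and let the columns of $V$ be orthonormal
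eigenvectors for the $r$ largest eigenvalues of $Z(x^k)$.
The two minorants of rank $r$ proposed in \cite{DB} are
$\lambdamax(V^TZ(x)V)$ and $\max\diag(V^TZ(x)V)$.
For $r=1$ both give Polyak's method.

For $r\ge2$ and $0<\delta<1$, let $Z(x)$ be the diagonal matrix with entries
\[
x_2+x_1,\qquad x_2-x_1,\qquad -x_2,\qquad \chi_+(x),\qquad \chi_-(x),
\]
where each of the last two is repeated $r-1$ times, and
\[
\chi_\pm(x)=\frac{\delta}{3+\delta}(\pm x_1-2x_2).
\]
On the triangle with vertices $(0,1)$ and $(\pm2,-1)$, which is the unit
sublevel set of $\max\{|x_1|+x_2,-x_2\}$, we have $\chi_\pm\le1$.
By homogeneity, $f(x)=\max\{|x_1|+x_2,-x_2\}\ge\|x\|/\sqrt5$.
So again $x^\star=0$, $f^\star=0$, and $\tilde f=-\delta$.

Let $p_\pm=(\pm(1+\delta),1)$. At $p_+$ the five entries are
\[
2+\delta,\qquad -\delta,\qquad -1,\qquad
-\delta\,\frac{1-\delta}{3+\delta},\qquad -\delta .
\]
The $r$ largest eigenvalues are the first entry and the copies of the
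fourth, and they are strictly larger than the rest.
Both minorants therefore equal $\max\{x_2+x_1,\chi_+(x)\}$.
Its two pieces equal $-\delta$ at $p_-$, and
\[
p_+-p_-=\frac{2(1+\delta)}3\big(2\,(1,1)+(1,-2)\big).
\]
So $p_+$ is followed by $p_-$, and by symmetry $p_-$ is followed by $p_+$.
The error is $2+\delta$ at both points, which proves part (c).

\section{Raising the level}
The failures above concern a level that is too low and is held fixed.
We close by recalling two standard ways to avoid them.
Here the objective and constraint functions are finite on $\reals^n$, and
the minorants are arbitrary apart from being $G$-Lipschitz.

\paragraph{Known bound on $\delta$.}
If we know that $\delta\le\bar\delta$, we can use the level
$\tilde f+\bar\delta\ge f^\star$. Then $x^\star\in\X^k$, and the proof in
\cite{DB} shows that the limiting error is at most $\bar\delta$.

\paragraph{Unknown $\delta$.}
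Following the level method \cite{LNN}, let $\nu_k$ be the largest of
$f(x^k)-\tilde f$ and the constraint values at $x^k$, and use the
objective level $\tilde f+\nu_k/2$. Fix $\epsilon\ge2\delta$.
While $\nu_k\ge\epsilon$ we have $x^\star\in\X^k$, and the step has length
at least $\epsilon/(2G)$. So after at most $4G^2R^2/\epsilon^2$ steps, the
objective error and all constraint violations are below $\epsilon$.
This restores a floor of order $\delta$.
Theorems~1 and~2 show that a worst-case guarantee of this order requires
some such safeguard once PMM stores an earlier cut, includes a constraint
in its projection, or uses a second eigenvector.

\begin{thebibliography}{AHKS87}

\bibitem[AHKS87]{AHKS}
E.~Allen, R.~Helgason, J.~Kennington, and B.~Shetty.
A generalization of Polyak's convergence result for subgradient optimization.
{\em Mathematical Programming}, 37:309--317, 1987.

\bibitem[DB23]{DB}
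N.~Devanathan and S.~Boyd.
Polyak minorant method for convex optimization.
arXiv:2310.07922, 2023.

\bibitem[DLL24]{DLL}
Q.~Deng, G.~Lan, and Z.~Lin.
Uniformly optimal and parameter-free first-order methods for convex and
function-constrained optimization.
arXiv:2412.06319, 2024.

\bibitem[HK19]{HK}
E.~Hazan and S.~Kakade.
Revisiting the Polyak step size.
arXiv:1905.00313, 2019.

\bibitem[Kiw96]{Kiw}
K.~Kiwiel.
The efficiency of subgradient projection methods for convex optimization,
part I: General level methods.
{\em SIAM Journal on Control and Optimization}, 34(2):660--676, 1996.

\bibitem[Lee26]{Lee}
J.~Lee.
Projection compensates for an overestimated Polyak target.
arXiv:2612.04757, 2026.

\bibitem[LNN95]{LNN}
C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov.
New variants of bundle methods.
{\em Mathematical Programming}, 69:111--147, 1995.

\bibitem[Nes18]{Nes}
Y.~Nesterov.
{\em Lectures on Convex Optimization}.
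Springer, 2018.

\bibitem[OD25]{OD}
F.~Orabona and R.~D'Orazio.
New perspectives on the Polyak stepsize: Surrogate functions and negative
results.
arXiv:2505.20219, 2025.

\bibitem[Pol69]{Pol69}
B.~Polyak.
Minimization of unsmooth functionals.
{\em USSR Computational Mathematics and Mathematical Physics},
9(3):14--29, 1969.

\bibitem[THG17]{THG}
A.~Taylor, J.~Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of
first-order methods.
{\em Mathematical Programming}, 161:307--345, 2017.

\bibitem[Wan25]{Wang}
A.~L.~Wang.
Optimal subgradient methods for Lipschitz convex optimization with error
bounds.
arXiv:2512.13863, 2025.

\end{thebibliography}

\end{document}
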